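# Optimal Finite-sample Concentration of Robust Incomplete U-Statistics at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Hieu and Ledent (2026) proved that the median of incomplete U-Statistics estimates the mean of a pairwise kernel of variance $\sigma^2$ within $O(\sigma\sqrt{L/n})$ with probability $1-\delta$, where $L=\log(2/\delta)$. This radius stops improving once the number $N$ of kernel evaluations reaches order $n$. We show that the minimax radius with $N$ evaluations has order
$$\sigma_1\sqrt{L/n}+\sigma\sqrt{L/N}+\sigma_2L/n,$$
where $\sigma_1^2,\sigma_2^2$ are the variances of the Hoeffding components. We also find this rate for kernels of every order with a finite moment of any order $p\in(1,2]$. It is attained from the same uniformly sampled tuples by a new aggregation rule, with no upper limit on the block size, and also by an ordinary median under a different sampling design. The lower bound allows adaptive evaluations. For finite variance, balanced budgets and $NL=o(n^2)$, we determine the exact asymptotic constant. Finally, we prove that at high confidence no estimator that ignores the indices of the sampled pairs can improve on $\sigma\sqrt{L/n}$, even for degenerate kernels and with an unlimited budget.

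## 1 Introduction

Median-of-means converts a variance bound into a confidence interval of Gaussian width. For the expectation $\theta=\mathbb E h(X_1,X_2)$ of a symmetric kernel, Joly and Lugosi (2016) and Laforgue, Clémençon and Bertail (2019) applied this principle to complete U-Statistics on blocks of data. At fixed confidence, their estimators evaluate $h$ quadratically many times.

A cheaper estimator, also proposed by Laforgue et al., is the median of incomplete U-Statistics (MoIU). One draws $K$ lists of $M$ pairs uniformly with replacement, averages $h$ over each list, and takes the median. Its concentration was established recently. Write $\sigma^2=\mathrm{Var}\,h(X_1,X_2)$, $\sigma_1^2=\mathrm{Var}\,\mathbb E[h(X_1,X_2)\mid X_1]$ and $\sigma_2^2=\sigma^2-2\sigma_1^2$.

**Theorem 1.1** (Hieu and Ledent, 2026, Theorem 3.1). *Let $\tau\in(0,\frac12)$, $L=\log(2/\delta)$, $n\ge \frac{9L}{2\tau^2}$, $K\ge \frac{L}{2(1/2-\tau)^2}$ and $M=\lfloor \frac{2n\tau^2}{9L}\rfloor$. With probability at least $1-\delta$,*
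$$|\widehat\theta_{\rm MoIU}-\theta|\le\sqrt{\frac{12\sigma_1^2}{n\tau}+\frac{6\sigma_2^2}{\tau n(n-1)}+\frac{27\sigma^2L}{n\tau^3}}.\tag{1}$$

Their Theorem 4.1 improves the dependence on $\tau$, with last term $88\sigma^2L/(n\tau^2)$. In both versions, the confidence level multiplies the full variance $\sigma^2$, and increasing $K$ leaves the radius unchanged. Median-of-means on $\lfloor n/2\rfloor$ disjoint pairs already gives this order.

By contrast, an incomplete U-Statistic with $N\le\binom n2$ random terms has variance of order $\sigma_1^2/n+\sigma^2/N$. This is much smaller than $\sigma^2/n$ when $N\gg n$ and the kernel is nearly degenerate. We determine how much of this gain is available at high confidence under heavy tails.

## 2 Problem Formulation

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathcal Z$. Let $h:\mathcal Z^m\to\mathbb R$, $m\ge2$, be symmetric, with mean $\theta$ and a finite $p$-th moment for some $p\in(1,2]$. Its Hoeffding decomposition is
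$$h(x_1,\dots,x_m)=\theta+\sum_{\emptyset\ne I\subseteq[m]}h_{|I|}(x_I),$$
where each $h_j$ is symmetric and has mean zero in each argument. Put $\sigma_j=\|h_j\|_p$ and $\sigma=\|h-\theta\|_p\le\sum_j\binom mj\sigma_j$. For $p=2$ we have $\sigma^2=\sum_j\binom mj\sigma_j^2$, in agreement with Section 1.

A *tuple* is an $m$-element subset $e\subseteq[n]$, and $h(X_e)$ is the corresponding kernel value. Throughout, $\delta\in(0,\frac18]$, $L=\log(2/\delta)$ and $\gamma=1-1/p$. The positive constants $c_m,C_m$ depend only on $m$.

**Open Problem**: What is the smallest radius that can be guaranteed with probability $1-\delta$ from $n$ observations and $N$ evaluations of $h$? We show that the answer is, up to constants,
$$\boxed{\,r(n,N,\delta)=\sum_{j=1}^m\sigma_j\left[\Big(\frac Ln\Big)^j+\frac LN\right]^{\gamma}.}\tag{2}$$

**The Challenge**: The Monte Carlo error of a list is small only if the list is long. Once $M\gg n/L$, however, a set of $L$ atypical observations meets nearly every uniformly sampled list, and a majority vote offers no protection. Table 1 shows that it suffices to change either the sampling or the aggregation, and that at high confidence one of them must change.

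**Table 1.** Results for $m=p=2$ and $N\ge n/2$, under the hypotheses of the cited theorems.

| Sampling | Aggregation | Radius | Result |
|---|---|---|---|
| Uniform | Median | $O(\sigma\sqrt{L/n})$ | Thm. 1.1 |
| Uniform | Any rule ignoring indices | $\Omega(\sigma\sqrt{L/n})$, even if $\sigma_1=0$ | Thm. 5.3 |
| Uniform | Non-overlapping products | $O(r)$ | Thm. 3.1 |
| Within groups | Median | $O(r)$ | Thm. 3.2 |
| Within groups | Lee–Valiant | $(1+o(1))\sqrt{2L(4\sigma_1^2/n+\sigma_2^2/N)}$ | Thm. 4.1, Cor. 5.2 |
| Adaptive | Any | Matches the three preceding rows | Thm. 5.1 |

## 3 Main Results

None of our estimators uses $p$, $\sigma$ or the $\sigma_j$. All proofs are in the appendices.

### 3.1 Uniformly Sampled Tuples

Let $\mathbf J_1,\dots,\mathbf J_K$ be independent lists of $M$ tuples, drawn uniformly with replacement as in MoIU. Put $Q=32m^2K$ and give index $i$ the colour $i\bmod Q$.

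For $A\subseteq[K]$, a *selection on $A$* picks one entry $e_k$ from each list $\mathbf J_k$, $k\in A$. There are $M^{|A|}$ selections. A selection is *rainbow* if its indices carry $m|A|$ different colours. For a set $S$ of colours and $t\in\mathbb R$, define
$$Z_{A,S}(t)=M^{-|A|}\sum_{\substack{\text{rainbow selections on }A\\ \text{with colour set }S}}\ \prod_{k\in A}\big(h(X_{e_k})-t\big),\qquad Z_{\emptyset,\emptyset}=1 .$$
These sums arise by multiplying the incomplete U-Statistics centred at $t$ and deleting every term that repeats a colour. No observation enters a product twice, so the products have as many moments as $h$. Set
$$F(t,\rho)=\sum_{A,S}\rho^{-|A|}|Z_{A,S}(t)|,\qquad R(t)=\inf\{\rho>0:F(t,\rho)\le5^K\}.$$
The estimator $\widehat\theta_{\rm prod}$ is the smallest minimizer of $R$.

If some sampled tuple has $m$ different colours, then some $Z_{\{k\},S}$ is a non-constant affine function. The sets $\{R\le\rho\}=\{F(\cdot,\rho)\le5^K\}$ are then compact for $\rho>0$, so the minimizer exists. Otherwise we output $0$.

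**Theorem 3.1.** *Let $K=\lceil3L\rceil$ and $n\ge32m^2K$. For every $M\ge1$ and $N=KM$, with probability at least $1-\delta$,*
$$|\widehat\theta_{\rm prod}-\theta|\le C_m\,r(n,N,\delta).$$
*In particular, for $m=p=2$ the error is at most an absolute constant times*
$$\sigma_1\sqrt{\frac Ln}+\sigma\sqrt{\frac LN}+\sigma_2\frac Ln .$$

At $N\asymp n$ this recovers the order of (1). For a degenerate pairwise kernel the radius continues to decrease until $N\asymp n^2/L$, where it has order $\sigma L/n$. Thus the restriction $M=O(n)$ found by Hieu and Ledent for the median disappears under a different aggregation of the same lists.

The proof shows that $F(\theta,\rho)$ is at most exponential in $K$ when $\rho$ is a suitable multiple of $r$. A binomial identity then forces any two points with this property to lie within $O(\rho)$ of each other.

**Remark (other sampling schemes).** A randomly ordered sample without replacement can simulate one with replacement of the same length. After using $u$ distinct tuples, repeat a uniformly chosen one with probability $u/\binom nm$, and otherwise take the next unused tuple. Theorem 3.1 therefore covers sampling without replacement within or across lists. It also covers Bernoulli sampling, which Hieu and Ledent suggest for future study: condition on the number $N'\ge K$ of sampled tuples and take $M=\lfloor N'/K\rfloor$.

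**Remark (computation).** After one pass over the $N$ values, recursion (9) below gives all the polynomials $Z_{A,S}$ in $\delta^{-O(m^2)}$ arithmetic operations. This is impractical at high confidence. The next estimator runs in linear time.

### 3.2 Sampling Within Disjoint Groups

Given $K\le\min(n/m,N)$, put
$$w=\Big\lfloor\frac{\min(n/m,N)}K\Big\rfloor,\qquad d=\Big\lfloor\frac N{Kw}\Big\rfloor .$$
Take $K$ disjoint groups of $mw$ observations. Independently in each group, draw $d$ independent uniform partitions into $w$ tuples. Let $Y_k$ be the average of $h$ over the $dw$ tuples of group $k$. The incomplete U-Statistics $Y_1,\dots,Y_K$ are i.i.d. and use at most $N$ evaluations.

**Theorem 3.2.** *Let $K$ be the least odd integer with $K\ge2L$, and suppose $K\le\min(n/m,N)$. With probability at least $1-\delta$,*
$$|\mathrm{med}(Y_1,\dots,Y_K)-\theta|\le C_m\,r(n,N,\delta).$$
*For $m=p=2$ and $N\ge n/2$, the square of the radius may be taken to be*
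$$\min\left\{\frac{216\,\sigma_1^2L}{n}+\frac{54\,\sigma_2^2L}{N}+\frac{1296\,\sigma_2^2L^2}{n^2},\ \ \frac{108\,\sigma^2L}{n}\right\}.\tag{3}$$

The last term under the root in (1) exceeds $216\sigma^2L/n$, and its Bernstein counterpart exceeds $352\sigma^2L/n$. Hence (3) improves both bounds for every $\tau$ and every non-constant kernel.

### 3.3 Multivariate Extension

**Corollary 3.3.** *Let $h$ take values in a Euclidean space, and let $\Sigma$ and $\Sigma_1$ be the covariance matrices of $h$ and $h_1$. Put $\Gamma=\Sigma_1/n+(1/N+L/n^2)\Sigma$. If $\min(n,N)\ge C_mL$, there is an estimator using at most $N$ evaluations such that, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta\|_2\le C_m\Big(\sqrt{\operatorname{tr}\Gamma}+\sqrt{L\|\Gamma\|_{\rm op}}\Big).$$

Already at $N\asymp n$, this replaces the order $\sqrt{L\operatorname{tr}\Sigma/n}$ of Hieu and Ledent (2026, Theorem 3.4) by $\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{L\|\Sigma\|_{\rm op}/n}$.

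## 4 Sharp Constants

In this section $p=2$. Define
$$V=\frac{m^2\sigma_1^2}{\min(n,mN)}+\frac1N\sum_{j=2}^m\binom mj\sigma_j^2 .$$
Let $\widehat\theta_{\rm LV}$ be the mean estimator of Lee and Valiant (2021) applied to the statistics $Y_1,\dots,Y_K$ of Section 3.2.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $\kappa=\kappa(\varepsilon)$ and $C=C(m,\varepsilon)$ with the following property. Suppose $L\ge C$, $\min(n,N)\ge CL$, and one of the following holds: $mN\le n$, or $n$ divides $mN$, or $N\ge Cn$. With $K=\lceil\kappa L\rceil$, we have with probability at least $1-\delta$*
$$|\widehat\theta_{\rm LV}-\theta|\le(1+\varepsilon)\sqrt{2LV}+C\sum_{j=2}^m\sigma_j\Big(\frac Ln\Big)^{j/2}.\tag{4}$$

The three alternatives describe *balanced* budgets: almost the whole budget can be spent while the participating observations are all used equally often. Section 5 shows that neither the constant $\sqrt2$ nor the variance $V$ can be reduced, and that the remainder is necessary.

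## 5 Impossibility Results

### 5.1 Lower Bounds for Adaptive Algorithms

Take $\mathcal Z=\mathbb R\times\mathbb Z$. An *algorithm* sees the whole sample and has oracle access to $h$. It may evaluate $h$ at up to $N$ points of $\mathcal Z^m$, chosen adaptively and at random, and not necessarily from the sample.

Fix known bounds $\bar\sigma_1,\dots,\bar\sigma_m$, not all zero. Let $\mathcal R$ be the infimum of the radii that some algorithm achieves with probability at least $1-\delta$ for every $(P,h)$ with $\sigma_j\le\bar\sigma_j$ for all $j$. Write $\bar r$ and $\bar V$ for $r$ and $V$ evaluated at these bounds, and $\Phi$ for the standard normal distribution function.

**Theorem 5.1.**
1. *If $L\le\min(n,N)$, then $\mathcal R\ge c_m\bar r$ for every $p\in(1,2]$.*
2. *If $p=2$, then $\mathcal R\ge\Phi^{-1}(1-\delta)\sqrt{\bar V}$.*

**Corollary 5.2.** *If $3L\le\min(n/m,N)$, then $c_m\bar r\le\mathcal R\le C_m\bar r$. Further, let $p=2$ and fix $m$. Suppose $\delta\to0$, $L=o(\min(n,N))$ and $NL=o(n^2)$, and that $mN\le n$, or $n\mid mN$, or $N/n\to\infty$. Then, uniformly in the bounds $\bar\sigma_j$,*
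$$\boxed{\ \mathcal R=(1+o(1))\sqrt{2L\bar V}.\ }$$

**Proof.** The first claim combines Theorems 3.2 and 5.1. For the second, $\bar\sigma_j^2(L/n)^j\le(NL/n^2)\,L\bar V$ for $j\ge2$, so the remainder in (4) is negligible for each fixed $\varepsilon$. Also $\Phi^{-1}(1-\delta)\sim\sqrt{2L}$. $\square$

The last formula fails when $NL/n^2\to\infty$. If only $\bar\sigma_2$ is positive, Theorem 5.1 then gives $\mathcal R\ge c_m\bar\sigma_2L/n\gg\sqrt{L\bar V}$.

### 5.2 Estimators That Ignore the Indices

Let $m=p=2$. Call an estimator *index-blind* if it is a possibly randomized function of the multiset $\{h(X_i,X_j):i<j\}$. The function may depend on $n$ and $\delta$. This class contains all three MoIU estimators of Hieu and Ledent for every $K$ and $M$, and their Bernoulli analogue. It also contains trimmed U-Statistics and Catoni-type M-estimators applied to the kernel values.

**Theorem 5.3.** *Let $n\ge2$ and $50\log n\le L\le n$. For every index-blind estimator there is a pair $(P,h)$ with $\sigma_1=0$ and $\sigma\le1$ such that*
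$$\mathbb P\left(|\widehat\theta-\theta|\ge\frac1{160}\sqrt{\frac Ln}\right)>\delta .$$

On the same class, Theorems 3.1 and 3.2 achieve $O(L/n)$ with $N\asymp n^2/L$. A condition $L\gtrsim\log n$ is necessary in Theorem 5.3. Indeed, the complete U-Statistic is index-blind, and Chebyshev's inequality gives it radius $O(1/(n\sqrt\delta))$ on this class.

## 6 Related Works

**Incomplete U-Statistics**: These statistics go back to Blom (1976). The variance advantage of designs that use each observation equally often is classical; see Miglioli and Awan (2025) for recent results. The design of Section 3.2 samples from the permutation representation of Hoeffding (1963) within disjoint groups. Incomplete statistics on disjoint groups also appear in Vogel et al. (2019), who study their variance. Maurer (2022) and Ke (2026) prove concentration inequalities for the unmodified incomplete average. Dürre and Paindaveine (2022) study its consistency under infinite variance.

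**Robust Estimation**: The closest results are those of Hieu and Ledent (2026) and Joly and Lugosi (2016). For kernels with $h_1=\dots=h_{q-1}=0$, Joly and Lugosi obtain the radius $O(\sigma(L/n)^{q\gamma})$ from order $n^m$ evaluations, assuming $q=m$ when $p<2$. They also mention a version using complete U-Statistics on disjoint groups, which costs order $n^m/L^{m-1}$. By (2), order $n^q/L^{q-1}$ evaluations are necessary and sufficient for this radius, for all $q$ and $p$. Minsker and Wei (2020) develop M-estimators of kernel means, and Minsker (2023) obtains sharp constants for ordinary means from overlapping blocks.

**Techniques**: Theorem 3.2, Corollary 3.3 and Theorem 4.1 are short reductions to known i.i.d. mean estimators. The main new arguments are those for Theorems 3.1 and 5.3. Estimating a power of a parameter by products over disjoint observations is classical (Halmos, 1946). Our use of colours follows Alon, Yuster and Zwick (1995), and the averages over colour classes are the decoupled statistics of Joly and Lugosi. Theorem 5.1 adapts the rare-event argument of Devroye et al. (2016) and the Gaussian comparison of Catoni (2012) to the oracle model.

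## 7 Conclusion

We determined the minimax confidence radius for a heavy-tailed kernel as a function of the sample size, the budget and the Hoeffding components. Uniformly sampled tuples contain enough information to attain it, but at high confidence the estimator must use their indices. The budget lower bounds concern oracle access, and a particular known kernel may admit a cheaper method.

The exact constant remains open when $NL\gtrsim n^2$, and when $mN/n$ tends to a non-integer greater than one. We also leave open whether the rate of Theorem 3.1 can be attained from uniform tuples, for every $m$, in time polynomial in $N$ and $L$.

# Supplementary Material

## A Preliminaries

We use three published results.

**(BE)** (von Bahr and Esseen, 1965). Independent centred variables $\zeta_i$ satisfy $\mathbb E|\sum_i\zeta_i|^p\le2\sum_i\mathbb E|\zeta_i|^p$ for $1\le p\le2$.

**(LV)** (Lee and Valiant, 2021, Theorem 1). There is an estimator, depending only on the data and $\delta$, with the following property. For each $\eta>0$ there is $\kappa\ge1$ such that, if $\log(1/\delta)\ge\kappa$ and $K\ge\kappa\log(1/\delta)$, its error on $K$ i.i.d. draws from any law of variance at most $s^2$ is at most $(1+\eta)s\sqrt{2\log(1/\delta)/K}$ with probability at least $1-\delta$.

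**(LM)** (Lugosi and Mendelson, 2019, Theorem 1). There are an absolute constant $C_0$ and an estimator whose Euclidean error on $K\ge C_0L$ i.i.d. vectors of covariance $\Xi$ is at most $C_0(\sqrt{\operatorname{tr}\Xi/K}+\sqrt{L\|\Xi\|_{\rm op}/K})$ with probability at least $1-\delta$.

For $b\ge1$, put $\tau_b=\sum_{j=1}^m\binom mj2^j\sigma_jb^{-j\gamma}$.

**Lemma A.1.** *Let $I_1,\dots,I_m\subseteq[n]$ be disjoint sets of size at least $b$. The average $U$ of $h$ over $I_1\times\dots\times I_m$ satisfies $\|U-\theta\|_p\le\tau_b$.*

**Proof.** By the Hoeffding decomposition, $U-\theta$ is a sum containing, for each $j$, $\binom mj$ averages of $h_j$ over products of $j$ of the sets. Consider one such average and condition on the observations in all but one of its sets. It becomes an average of at least $b$ i.i.d. centred variables. By (BE), we may replace that set by a single index at the cost of a factor $2b^{1-p}$ in the $p$-th moment. After $j$ steps the moment is bounded by $(2b^{1-p})^j\sigma_j^p$. The triangle inequality finishes the proof. $\square$

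**Lemma A.2.** *Suppose each of $K$ events has conditional probability at most $q\in(0,\frac12)$ given the outcomes of its predecessors. Then at least $K/2$ of them occur with probability at most $(4q(1-q))^{K/2}$.*

**Proof.** Let $D$ count the events that occur, and put $x=(1-q)/q$. Successive conditioning gives $\mathbb Ex^D\le(2(1-q))^K$. Apply Markov's inequality at $x^{K/2}$. $\square$

## B Proof of Theorem 3.1

For $B\subseteq[K]$, let $W_B$ be the proportion of selections on $B$ that are rainbow, with $W_\emptyset=1$. Since $K\ge3L$, we have $(2/3)^K\le e^{-L}=\delta/2$.

**Lemma B.1 (Separation).** *For all $B\subseteq[K]$, $t,t'\in\mathbb R$ and $\rho>0$,*
$$W_B\,|t-t'|^{|B|}\le\rho^{|B|}F(t,\rho)F(t',\rho).\tag{5}$$

**Proof.** For a rainbow selection on $B$, expand
$$(t'-t)^{|B|}=\prod_{k\in B}\big[(h(X_{e_k})-t)-(h(X_{e_k})-t')\big].$$
A rainbow selection on $B$ is exactly a pair of rainbow selections, on $A$ and on $B\setminus A$, with disjoint colour sets. Summing over selections and dividing by $M^{|B|}$ gives
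$$W_B(t'-t)^{|B|}=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\sum_{S\cap S'=\emptyset}Z_{A,S}(t)\,Z_{B\setminus A,S'}(t').$$
Divide by $\rho^{|B|}$ and take absolute values. The resulting terms are distinct terms in the expansion of $F(t,\rho)F(t',\rho)$. $\square$

**Lemma B.2 (Many Rainbow Selections).** *With probability at least $1-\delta/2$, there is $B\subseteq[K]$ with*
$$|B|\ge K/2\quad\text{and}\quad W_B\ge2^{-|B|}.\tag{6}$$

**Proof.** Start from $B=\emptyset$. For $k=1,\dots,K$, add $k$ to $B$ if $W_{B\cup\{k\}}\ge W_B/2$, and reject it otherwise. The second inequality in (6) holds throughout.

At step $k$, condition on the earlier lists and fix a rainbow selection on the current $B$. It uses at most $m(K-1)$ colours. Each colour class has at most $2n/Q$ elements. Hence a given index of a randomly ordered uniform tuple has a used colour with probability at most $2m(K-1)/Q$. Two given indices of the tuple share a colour with probability at most $2/Q$. The tuple therefore fails to extend the selection with probability at most
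$$\frac2Q\left[m^2(K-1)+\binom m2\right]\le\frac{2m^2K}Q=\frac1{16}.$$
So the non-negative variable $1-W_{B\cup\{k\}}/W_B$ has conditional mean at most $1/16$. By Markov's inequality, $k$ is rejected with conditional probability at most $1/8$. By Lemma A.2, at least $K/2$ rejections occur with probability at most $(\sqrt7/4)^K\le(2/3)^K$. $\square$

**Lemma B.3 (Moments).** *Let $b=\lfloor n/Q\rfloor$ and $v^p=16(\tau_b^p+M^{1-p}\sigma^p)$. For every $A\subseteq[K]$,*
$$\sum_S\mathbb E|Z_{A,S}(\theta)|^p\le v^{p|A|}.\tag{7}$$

**Proof.** We drop the argument $\theta$ and write $\mathbb E'$ for expectation given the sample. For a set $c$ of $m$ colours, let $\pi_c$ be the proportion of tuples with colour set $c$, so that $\sum_c\pi_c\le1$. Let $U_c$ and $H_c$ be the averages of $h-\theta$ and $|h-\theta|^p$ over these tuples. Put
$$\lambda_c=16\pi_c\big(|U_c|^p+M^{1-p}H_c\big).$$

Fix real coefficients $a_c$. Given the sample, $\sum_ca_cZ_{\{k\},c}$ is the average of $M$ independent copies of a variable $\zeta$ with
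$$\mathbb E'\zeta=\sum_c\pi_ca_cU_c,\qquad\mathbb E'|\zeta|^p=\sum_c\pi_c|a_c|^pH_c .$$
Use $|x+y|^p\le2|x|^p+2|y|^p$, then (BE), then $\mathbb E'|\zeta-\mathbb E'\zeta|^p\le4\mathbb E'|\zeta|^p$. This gives the first inequality below, and Jensen's inequality gives the second:
$$\mathbb E'\Big|\sum_ca_cZ_{\{k\},c}\Big|^p\le2|\mathbb E'\zeta|^p+16M^{1-p}\,\mathbb E'|\zeta|^p\le\sum_c|a_c|^p\lambda_c .\tag{8}$$

For $k\in A$ we have the recursion
$$Z_{A,S}=\sum_{c\subseteq S,\ |c|=m}Z_{\{k\},c}\,Z_{A\setminus\{k\},S\setminus c},\tag{9}$$
in which the second factors do not involve $\mathbf J_k$. Apply (8) with the other lists held fixed, and induct on $|A|$. We obtain
$$\mathbb E'|Z_{A,S}|^p\le\sum_{(c_k)_{k\in A}}\ \prod_{k\in A}\lambda_{c_k},$$
where the sum runs over ordered partitions of $S$ into sets of size $m$.

For pairwise disjoint $c_k$, the variables $\lambda_{c_k}$ depend on disjoint sets of observations and are independent. By Lemma A.1, $\mathbb E\lambda_c\le\pi_cv^p$. Taking expectations and summing over $S$ gives at most $(\sum_c\pi_cv^p)^{|A|}\le v^{p|A|}$. $\square$

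**Proof of Theorem 3.1.** Only sets $S$ of size $m|A|$ contribute to (7). For every $s$ we have $\binom Qs(K/Q)^s\le(1+K/Q)^Q\le e^K$. Since $\gamma\le\frac12$, Hölder's inequality gives
$$\sum_S\mathbb E|Z_{A,S}(\theta)|\le\binom Q{m|A|}^{\gamma}v^{|A|}\le e^{K/2}\rho_0^{|A|},\qquad\rho_0=(32m^2)^{m/2}v .$$
Fix $\rho>\rho_0$. Summing over $A$ gives $\mathbb EF(\theta,\rho)\le(2\sqrt e)^K$. As $2\sqrt e/5<2/3$, Markov's inequality shows that $F(\theta,\rho)\le5^K$ with probability at least $1-\delta/2$.

Suppose this event and (6) both hold. Then $R(\widehat\theta_{\rm prod})\le R(\theta)\le\rho$, so $F(\widehat\theta_{\rm prod},\rho)\le5^K$ as well. By (5) and (6),
$$|\widehat\theta_{\rm prod}-\theta|\le2\rho\cdot25^{K/|B|}\le1250\,\rho .$$
Letting $\rho\downarrow\rho_0$, the error is at most $1250\rho_0$ with probability at least $1-\delta$.

Finally, $K\le4L$, so $1/M\le4L/N$ and $1/b\le2Q/n\le256m^2L/n$. Hence $v\le16(\tau_b+M^{-\gamma}\sigma)\le C_m\,r(n,N,\delta)$. $\square$

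## C Proofs of Theorem 3.2, Corollary 3.3 and Theorem 4.1

Since $\lfloor x\rfloor> x/2$ for $x\ge1$, the design satisfies
$$\frac1w\le2K\max\Big(\frac mn,\frac1N\Big),\qquad\frac1{dw}\le\frac{2K}N,\qquad d=1\ \text{ whenever }mN\le n.\tag{10}$$

**Lemma C.1.** *We have $\mathbb EY_k=\theta$ and $\|Y_k-\theta\|_p\le8\sigma(dw)^{-\gamma}+\tau_w$. If $p=2$, then*
$$\mathrm{Var}\,Y_k\le s^2:=\frac{m\sigma_1^2}w+\sum_{j=2}^m\binom mj\sigma_j^2\left(\frac1{dw}+\frac{1-1/d}{w^j}\right)\le\frac{\sigma^2}w .\tag{11}$$

**Proof.** Let $T_1,\dots,T_d$ be the averages over the $d$ partitions of the group, and let $U$ be the complete U-Statistic of the group. Each $T_i$ is distributed as an average of $w$ independent kernel values. Given the sample, the $T_i$ are i.i.d. with mean $U$.

By (BE), $\|T_i-\theta\|_p\le2\sigma w^{-\gamma}$. Conditional expectation is a contraction, so $\|T_i-U\|_p\le4\sigma w^{-\gamma}$. Applying (BE) conditionally gives $\|Y_k-U\|_p\le8\sigma(dw)^{-\gamma}$. Moreover, $U$ is the mean of the averages in Lemma A.1 over all splittings of the group into $m$ sets of size $w$. Hence $\|U-\theta\|_p\le\tau_w$.

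For $p=2$, conditional independence gives $\mathrm{Var}\,Y_k=\frac{\sigma^2}{dw}+(1-\frac1d)\mathrm{Var}\,U$. The variance formula of Hoeffding (1948) gives
$$\mathrm{Var}\,U=\sum_{j=1}^m\binom mj^2\binom{mw}j^{-1}\sigma_j^2\le\sum_{j=1}^m\binom mj\frac{\sigma_j^2}{w^j}.$$
Substitution yields (11). $\square$

**Proof of Theorem 3.2.** Suppose that each of the events $Y_k>\theta+x$ and $Y_k<\theta-x$ has probability at most $1/10$. By Lemma A.2, the median is then within $x$ of $\theta$ except with probability $2(0.36)^{K/2}\le2e^{-L}=\delta$.

Markov's inequality allows $x=10\|Y_k-\theta\|_p$. Since $K\le3L$ and $L\le N$, (10) gives $w^{-j}\le(6m)^j[(L/n)^j+L/N]$ and $1/(dw)\le6L/N$. Lemma C.1 now gives $x\le C_mr$.

For $p=2$, Cantelli's inequality allows $x=3s$. If $m=2$ and $N\ge n/2$, then $1/w\le12L/n$, and the two bounds in (11) give (3). $\square$

**Proof of Corollary 3.3.** Take $K=\lceil C_0L\rceil$ and apply (11) to every linear functional of $h$. The terms containing $w^{-j}$ with $j\ge2$ vanish unless $mN>n$, and in that case $1/(Kw^j)\le4m^2K/n^2$. Together with (10), this gives $\mathrm{Cov}(Y_k)/K\preceq C_m\Gamma$. Apply (LM) to $Y_1,\dots,Y_K$. $\square$

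**Proof of Theorem 4.1.** Choose $\eta\in(0,1)$ with $(1+\eta)/\sqrt{1-\eta}\le1+\varepsilon$, and take $\kappa$ from (LV). Choose $C\ge1/\eta$ so large that the hypotheses imply $\log(1/\delta)\ge\kappa$ and $w\ge1/\eta$. Then $Kw\ge(1-\eta)\min(n/m,N)$.

We claim that $Kdw\ge(1-\eta)N$. If $mN\le n$, this is the preceding inequality. If $n\mid mN$, it follows from $d\ge mN/n$. If $N\ge Cn$, it follows from $Kdw\ge N-Kw\ge N-n$.

By (10) and (11),
$$\frac{s^2}K\le\frac V{1-\eta}+\frac1K\sum_{j=2}^m\binom mj\sigma_j^2\Big(\frac{2mK}n\Big)^j .$$
Apply (LV), and use $L\le K\le(\kappa+1)L$ and the subadditivity of the square root. This gives (4) after enlarging $C$. $\square$

## D Proof of Theorem 5.1

Write points of $\mathcal Z$ as $(x,\omega)$. A coordinate whose law is not specified equals zero. Since $\delta\le\frac18$, we have $e^{-L/2}\ge2\delta$.

### D.1 The Rate

We use the following observation. Take a fixed admissible instance with parameter $\theta_0$, and a possibly random admissible instance with non-random parameter $\theta_1$. Suppose the two runs of any algorithm can be coupled so that, given the first run, the second is identical with probability at least $2\delta$. Then $\mathcal R\ge|\theta_1-\theta_0|/2$. Indeed, an algorithm with a smaller radius would fail on the second instance with probability at least $2\delta(1-\delta)>\delta$.

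Fix $j\in[m]$.

**The sample-size term.** Let $a=L/(4n)$, $\alpha=\bar\sigma_j(2a)^{-j/p}$ and
$$h=\alpha\sum_{|I|=j}\prod_{i\in I}(x_i-a).$$
In the first instance $x=0$ almost surely. All Hoeffding components vanish, and $|\theta_0|\ge\alpha a^j$.

In the second instance $x$ is Bernoulli with mean $a$. Then $\theta_1=0$, and only the $j$-th component can be nonzero. Its norm is at most $\bar\sigma_j$, because $\mathbb E|x-a|^p\le2a$.

The second sample is identically zero with probability $(1-a)^n\ge e^{-2an}=e^{-L/2}$. Hence $\mathcal R\ge\alpha a^j/2\ge c_m\bar\sigma_j(L/n)^{j\gamma}$.

**The budget term.** Let $D=N\binom mj$, $G=5D$, $u=\lfloor L\rfloor\le D$, $a=u/G$ and $\alpha=\bar\sigma_j(2a)^{-1/p}$. In both instances $\omega$ is uniform on $\{0,\dots,G-1\}$, which we identify with $\mathbb Z_G$. The first kernel is zero. The second is
$$h=\alpha\sum_{|I|=j}\mathbf 1_\Omega\Big(\sum_{i\in I}\omega_i\bmod G\Big),$$
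where $\Omega$ is a uniformly random subset of $\mathbb Z_G$ of size $u$.

A sum of independent uniform residues remains uniform given all but one summand. Therefore $\theta_1=\binom mj\alpha a$, and the only Hoeffding component is $h_j=\alpha(\mathbf 1_\Omega(\omega_1+\dots+\omega_j)-a)$. Its norm is at most $\bar\sigma_j$.

The queries of a run on the zero kernel involve at most $D$ residues. If $\Omega$ avoids them, the two runs coincide. Given the first run, this has probability at least
$$\prod_{i=0}^{u-1}\Big(1-\frac D{G-i}\Big)\ge(3/4)^u\ge e^{-L/2}.$$
Hence $\mathcal R\ge\alpha a/2\ge c_m\bar\sigma_j(L/N)^\gamma$.

Averaging these $2m$ lower bounds and using $(y+y')^\gamma\le y^\gamma+y'^\gamma$ proves part 1.

### D.2 The Constant

Put $D_1=\min(n,mN)$ and $D_j=N\binom mj$ for $j\ge2$. Then $\bar V=\sum_j\binom mj^2\bar\sigma_j^2/D_j$. We omit the levels $j$ with $\bar\sigma_j=0$. Fix $\beta\in(0,1)$ and $0<z<\Phi^{-1}(1-\delta)$, and set
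$$\mu_j=\frac{\beta z\binom mj\bar\sigma_j^2}{D_j\sqrt{\bar V}},\qquad\mathcal N_j^\pm=\mathcal N(\pm\mu_j,\beta^2\bar\sigma_j^2).$$
These choices give
$$\sum_j\binom mj\mu_j=\beta z\sqrt{\bar V},\qquad\sum_j\frac{D_j\mu_j^2}{\beta^2\bar\sigma_j^2}=z^2 .$$

For each sign we build a random instance. Let $\omega$ be uniform on $\mathbb Z_G$, where $G$ is now a large integer. Let $\xi_j:\mathbb Z_G\to\mathbb R$ be independent tables with i.i.d. $\mathcal N_j^\pm$ entries, and put
$$h=\sum_j\sum_{|I|=j}\xi_j\Big(\sum_{i\in I}\omega_i\bmod G\Big).$$
If $n<mN$, replace the terms with $j=1$ by $\sum_ix_i$, and let $x\sim\mathcal N_1^\pm$ independently of $\omega$.

For a level given by a table, $\sigma_j^2$ is the empirical variance of the table. Its contribution to $\theta$ is $\binom mj$ times the empirical mean. By the law of large numbers, as $G\to\infty$ the instance is admissible with probability tending to one, and $\theta\to\pm\beta z\sqrt{\bar V}$ in probability. If $\mathcal R<\beta z\sqrt{\bar V}$, the output of some algorithm therefore identifies the sign with error probability at most $\delta+o(1)$.

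On the other hand, one evaluation reads at most $\binom mj$ entries of $\xi_j$. The run can thus be simulated, without knowledge of the sign, from $D_j$ independent draws of $\mathcal N_j^\pm$ for each $j$: assign the next unused draw to each table entry when it is first read. When $n<mN$, the draws for $j=1$ supply $x_1,\dots,x_n$ instead.

After standardization, these draws form a Gaussian vector with identity covariance and mean $\pm\mathbf m$, where $\|\mathbf m\|_2=z$. Every test of the sign has average error at least $1-\Phi(z)>\delta$. This is a contradiction for large $G$, so $\mathcal R\ge\beta z\sqrt{\bar V}$. Let $\beta\uparrow1$ and $z\uparrow\Phi^{-1}(1-\delta)$. $\square$

## E Proof of Theorem 5.3

We construct two degenerate models with well-separated means. Each produces one and the same multiset of kernel values with probability greater than $2\delta$.

The hypothesis forces $n>280$. Let $u=2^\ell$ be the largest power of two not exceeding $L/50$. Then $u\ge4$ and $u>L/100$. Put
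$$a=\frac un\le\frac1{50},\qquad q=\Big\lfloor\frac{n-2u}3\Big\rfloor,\qquad n_k=u2^{-k}\quad(0\le k\le\ell),\qquad\pi=\frac{2qu}{\binom{3q}2}=\frac{4u}{3(3q-1)} .$$
Then $2u\le n-3q\le3u$ and $\frac43a\le\pi\le2a$.

**Step 1: a table of zeros and ones.** We claim that there are $G$ and $\xi:\mathbb Z_G\to\{0,1\}$, with mean exactly $\pi$, such that independent uniform residues $\omega_1,\dots,\omega_{3q}$ satisfy
$$\mathbb P\Big(\sum_{i<i'}\xi(\omega_i+\omega_{i'})=2qu\Big)\ge n^{-2}.\tag{12}$$
Let $G\to\infty$ through multiples of $\binom{3q}2$, and let $\xi$ indicate a uniformly random subset of size $\pi G$. The pair sums are distinct with probability tending to one. So the sum in (12) converges in law to a binomial variable with parameters $\binom{3q}2$ and $\pi$. Its integer mean $2qu$ is a mode, and has probability at least $1/(\binom{3q}2+1)>n^{-2}$. Hence some fixed $G$ and $\xi$ satisfy (12).

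**Step 2: two preliminary models.** For $\iota\in\{0,1\}$, let $\mathcal T_\iota=\{k:0\le k\le\ell,\ k\equiv\iota \bmod 2\}$. In model $\iota$, an observation consists of a type in $\{\mathsf b,\mathsf c,\mathsf o\}\cup\mathcal T_\iota$ and an independent uniform mark $\omega\in\mathbb Z_G$. Its law $\nu$ gives the types that are present the probabilities
$$\nu(\mathsf o)=a,\qquad\nu(k)=a8^{-k}\ \ (k<\ell),\qquad\nu(\ell)=n^{-2}.$$
These sum to at most $3a$. The remaining mass is split so that $\nu(\mathsf b)=2\nu(\mathsf c)$.

Define a symmetric kernel $g$ by
$$g(k,\mathsf b)=(-2)^k,\qquad g(k,\mathsf c)=(-2)^{k+1}\mathbf 1_{k<\ell}\qquad(k\in\mathcal T_\iota).$$
When both types lie in $\{\mathsf b,\mathsf c\}$, let $g=\iota\,\xi(\omega+\omega')$. In all other cases let $g=0$.

Let $\phi(x)=\int g(x,y)\,\nu(dy)$. It vanishes on type $\mathsf o$ and on the types $k<\ell$. On type $\ell$ we have $|\phi|\le u$. On types $\mathsf b$ and $\mathsf c$ we have $|\phi|\le2\sum_k\nu(k)2^k+\pi\le5a$. Using also $\nu(\mathsf b)+4\nu(\mathsf c)\le2$, we obtain
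$$\int\phi^2d\nu\le26a^2,\qquad\iint g^2\,d\nu\,d\nu\le4\sum_k\nu(k)4^k+\pi\le11a.\tag{13}$$

Let $\theta_\iota=\int\phi\,d\nu$. Pairs involving a type $k<\ell$ contribute zero to this mean. Pairs involving type $\ell$ occur in only one model, and contribute at most $2u/n^2$ in absolute value. Therefore
$$\theta_1-\theta_0\ge\tfrac43a(1-3a)^2-2a/n\ge a.\tag{14}$$

**Step 3: making the kernels degenerate.** Add a point $*$ and set $P=(1-a)\nu+a\delta_*$. Extend $g$ to a symmetric kernel $h$ by
$$h(x,*)=\theta_\iota-\frac{1-a}a\big(\phi(x)-\theta_\iota\big),\qquad h(*,*)=\theta_\iota .$$
Then $\int h(x,y)P(dy)=\theta_\iota$ for every $x$, including $*$. Thus $h$ has mean $\theta_\iota$ and $\sigma_1=0$. By (13),
$$\sigma^2\le\iint g^2\,d\nu\,d\nu+\frac2a\int\phi^2d\nu\le63a.\tag{15}$$

**Step 4: a common multiset.** Let $E_\iota$ be the event that the sample consists of $2q$ points of type $\mathsf b$, $q$ points of type $\mathsf c$, $n_k$ points of each type $k\in\mathcal T_\iota$, and otherwise only points of type $\mathsf o$. Since $\sum_{k=0}^\ell n_k=2u-1$, the number $n_{\mathsf o}$ of points of type $\mathsf o$ lies in $[1,3u]$.

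On $E_\iota$, a type $k$ produces $2qn_k$ values equal to $(-2)^k$. If $k<\ell$, it also produces $qn_k=2qn_{k+1}$ values equal to $(-2)^{k+1}$.

In model 0, the kernel values therefore form the multiset $\mathcal M$ that has $2qn_k$ copies of $(-2)^k$ for every $0\le k\le\ell$, and zeros otherwise. In model 1, the odd types supply exactly the copies with $k\ge1$. If the table $\xi$ supplies $2qu=2qn_0$ ones, the multiset is again $\mathcal M$. By (12), this has conditional probability at least $n^{-2}$.

It remains to bound $\mathbb P(E_\iota)$. Let $t$ range over $\mathcal T_\iota\cup\{\mathsf o\}$. The multinomial formula gives
$$\mathbb P(E_\iota)=\frac{n!}{(3q)!}\prod_t\frac{P(t)^{n_t}}{n_t!}\cdot P(\{\mathsf b,\mathsf c\})^{3q}\cdot\binom{3q}q\Big(\frac23\Big)^{2q}\Big(\frac13\Big)^q .$$
The final binomial probability is taken at a mode, so it is at least $1/(n+1)$. Also $P(\{\mathsf b,\mathsf c\})^{3q}\ge(1-4a)^n\ge e^{-8u}$. Using $n!/(3q)!\ge(n/2)^{n-3q}$, $P(t)\ge\nu(t)/2$ and $n_t!\le n_t^{n_t}$, we get
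$$\mathbb P(E_\iota)\ge\frac{e^{-8u}}{n+1}\prod_t\Big(\frac{n\nu(t)}{4n_t}\Big)^{n_t}.$$
The types $k<\ell$ together contribute at least $4^{-\sum_k(k+1)n_k}\ge4^{-4u}$ to the product. Type $\mathsf o$ contributes at least $12^{-3u}$. Type $\ell$, if present, contributes $1/(4n)$. Hence in each model the multiset equals $\mathcal M$ with probability at least
$$\frac{e^{-25u}}{4n^3(n+1)}\ge\frac{e^{-L/2}}{n^5}>4e^{-L}=2\delta,$$
where the strict inequality uses $e^{L/2}\ge n^{25}$.

**Step 5: conclusion.** Divide both kernels by $8\sqrt a$. By (15), both now have $\sigma_1=0$ and $\sigma\le1$, and they still share a multiset of probability greater than $2\delta$. By (14), their means differ by at least $\sqrt a/8\ge\frac1{80}\sqrt{L/n}$.

Given the common multiset, an index-blind estimator has the same law in both models. For one of the two means, it is therefore at distance at least $\frac1{160}\sqrt{L/n}$ with conditional probability at least $\frac12$. In the corresponding model its failure probability exceeds $\delta$. $\square$
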